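# The Backlog as a Codebook: Information Updating Based on the Contents of Stale Packets

Claude

*Autonomous unpublished manuscript*

## I. Abstract

A network node queues noisy, time-stamped observations of a scalar Gauss Markov process with coefficient $a$. It forwards them unaltered, over an i.i.d. erasure link, to a linear filter with a constant gain. We ask how much the scheduler gains by reading the observations, and measure regret against the best scheme with unrestricted coding at both ends. We assume independent Bernoulli sources, either at least two sources or a lossy link, a fixed gain in $(0,2)$, and $1/2\le|a|\le1$. The least regret over $T\ge2$ slots is then $\Theta(\sqrt T+T\sqrt{1-|a|})$, and this order is attained by a policy that uses the stale packets as a codebook. Thus, for a random walk, neither the constant gain nor the restriction to raw packets costs anything in long-run average error. In contrast, every scheduler that ignores the observed values has linear regret, even with an optimal estimator. For $|a|=1$ and a buffer of $b$ packets, the least long-run regret per slot is $b^{-1+o(1)}$.

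## II. Introduction

Real-time monitoring systems often place a shared node between their sensors and a simple estimator. If packets are signed by their sources, or if the estimator accepts only raw readings, the node cannot rewrite them. It can only decide which one to forward. Singh, Kamath and Kumar [1] studied this decision for a Gauss Markov process and a constant-gain filter. They ranked packets by a value of information index, which combines the age of a packet with the precision of its source.

Their model allows the scheduler to read the observation in each queued packet, although their index does not use it. For a scheduler that does read it, a packet has two distinct roles:

1. It is evidence about the process.
2. It is an instruction to the filter, since delivering it moves the estimate to a point that the scheduler can compute.

The node obtains the evidence as soon as the packet arrives. As an instruction, an old and noisy packet is as good as any other, provided that it carries the right number. This suggests a question. *By selection alone, can a scheduler make a constant-gain filter follow the Kalman estimate based on all packets, including those that are never sent?*

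We answer it for independent Bernoulli sources, with at least two sources or a lossy link, and a fixed gain $K\in(0,2)$. Regret denotes the cumulative mean squared error in excess of the optimum under unrestricted coding.

- The least regret is of order $\sqrt T+T\sqrt{1-|a|}$, uniformly in $1/2\le|a|\le1$ and $T\ge2$ (Theorem 1). Within this range, the long-run answer is therefore yes exactly when $|a|=1$.
- Policies that do not read the values lose at least a constant per slot, uniformly in the same range of $a$, whatever estimator they use (Theorem 2). For $|a|$ near one and long horizons, reading the packets is thus worth more than jointly optimizing the filter and such a policy.
- For $|a|=1$, a buffer of $b$ packets gives optimal long-run regret per slot $b^{-1+o(1)}$ (Theorem 3).

The mechanism is that unsent packets accumulate along the path of the process. When the process returns to a region, the queue offers a fine grid of values there. Substantial errors arise mainly near the edge of the visited range, where a random walk spends about $\sqrt T$ slots. The main difficulty is that each delivery consumes a packet, so the policy depletes the grid on which it relies.

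## III. Related Works

Age of information [2] measures the freshness of delivered data. The closest work to ours is [1], whose filter and queue we adopt. Its index is stated to be optimal for a stable process and filter with $K\le(1-a^2)/a^2$. We do not use that result. The regime of interest here, with $K$ fixed and $|a|$ near one, lies outside that condition, and our arrival model is more specific.

Observed values are used in event-triggered sampling to decide *when* to take and send a fresh sample [3], [4]. Shisher and Sun [5] deliberately send old samples from a buffer, selecting them by age. If the sender may compute its own messages, it is optimal on an erasure link to send its Kalman estimate [6], [7]. This is our benchmark.

Conveying an estimate through a selected raw sample is an existing idea. Ma et al. [8] analyze a teacher who selects samples for a fixed estimator of a Gaussian mean. Haghtalab et al. [9] study a sender who reports the sample closest to a target derived from her posterior mean. Liu et al. [10] steer a gradient learner with examples from a pool. In these works the quantity to be conveyed is fixed. Here it moves, it generates the pool, and each sample can be used only once.

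Our selection step is the Hierarchical Greedy matching rule of Kanoria [11], with a cap on the cell size. The benefit of excess supply in online matching is studied in [11]–[14], and our counting argument is in the spirit of the resource augmentation analysis of [12]. The i.i.d. location models of [11], [13], [14] do not apply here, since our supply and demand follow a common random walk. We handle this dependence with a discounted perturbed Lyapunov function, a standard device [15].

## IV. Setup

*Process and Sources:* The process satisfies $x(0)=0$ and
$$x(t+1)=ax(t)+w(t).$$
In each slot $t\ge1$, source $i\in\{1,\dots,M\}$ generates a packet with probability $\lambda_i\in(0,1]$. A packet $\psi$ generated in slot $t_\psi$ joins the queue in that slot, and contains
$$y_\psi=x(t_\psi)+\sigma_\psi w_\psi,$$
where $\sigma_\psi=\sigma_i>0$ for source $i$. All $w(t)$ and $w_\psi$ are standard normal.

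*Network Node:* In each slot the node transmits one queued packet or idles. The link is ON with probability $p\in(0,1]$. A packet sent in an ON slot is delivered, acknowledged and removed from the queue. Nothing reaches the destination in an OFF slot. All noises, arrival indicators and link states are independent. We call the collection of arrival indicators and link states the *pattern*.

A policy may use all packets that have arrived, past acknowledgements and independent randomization. It is *blind* if it does not use the values $y_\psi$. The buffer is unlimited except in Section VII.

*Filtering:* The destination starts with $\hat x(0)=0$ and sets
$$\hat x(t)=\begin{cases}(1-K)a\hat x(t-1)+Ka^{t-t_\psi}y_\psi&\text{if $\psi$ is delivered in slot }t,\\ a\hat x(t-1)&\text{otherwise.}\end{cases}\tag{1}$$
Using the prediction $a\hat x(t)$ instead, as in the appendix of [1], multiplies all regrets below by $a^2$.

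**Assumption 1.** We have $0<K<2$ and $1/2\le|a|\le1$, and either $M\ge2$ or $p<1$.

This assumption holds throughout. Multiplying all quantities at time $t$ by $(-1)^t$ changes the sign of $a$, so we take $a>0$. Positive constants $c,C$ may change from line to line. They depend on $K,p,M,(\lambda_i),(\sigma_i)$, but never on $a$, $T$ or the buffer size.

*Benchmark:* Let $m(t)$ and $P(t)$ be the conditional mean and variance of $x(t)$ given all packets generated up to $t$. The node computes them with a Kalman filter. Put $\bar x(0)=0$. Let $\bar x(t)=m(t)$ in ON slots and $\bar x(t)=a\bar x(t-1)$ in OFF slots. This is the estimate obtained by transmitting $m(t)$ itself in every slot.

Consider any causal encoder and any estimator $\hat x$. Given the pattern, $\hat x(t)$ depends only on independent randomization and on the values generated up to the last ON slot. The conditional mean of $x(t)$ given this information is $\bar x(t)$. Writing $\Delta(t)=\hat x(t)-\bar x(t)$, we obtain for the regret
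$$R_T:=\sum_{t=1}^T\Big[\mathbb E(x(t)-\hat x(t))^2-\mathbb E(x(t)-\bar x(t))^2\Big]=\sum_{t=1}^T\mathbb E\Delta^2(t).\tag{2}$$
In particular, no coding scheme improves on $\bar x$.

## V. A Prefix Based Policy

Give each packet the *key* $z_\psi=a^{-t_\psi}y_\psi$, which does not change while the packet waits. By (1), a delivery moves $a^{-t}\hat x(t)$ a fraction $K$ of the way toward the delivered key. A *cell* is a dyadic interval $[j2^i,(j+1)2^i)$ with $i,j\in\mathbb Z$.

**Definition 1 (Prefix Policy).** In slot $t$, let $d$ be the last delivery slot, with $d=0$ initially. If no packet has arrived in $(d,t]$, idle. Otherwise let $s$ be the latest arrival slot, and form the *target*
$$r=a^{-d}m(d)+\frac{a^{-t}m(t)-a^{-d}m(d)}K.$$
If $r$ is a queued key, send that packet. If not, consider the cells of length at most $a^{-s}$ that contain both $r$ and a queued key, and send a packet from the smallest one. If there is no such cell, send the newest packet. Ties are broken by a fixed rule, and packets of equal age are ordered by source.

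The policy thus looks for the key sharing the longest binary prefix with the target. It suffices to inspect the predecessor and successor of $r$ among the keys. A balanced search tree therefore implements the policy with a number of comparisons logarithmic in the queue length. The horizon $T$ is not used.

Let $d_k$ be the $k$-th delivery slot and $s_k\le d_k$ the latest arrival slot at that time, with $s_0=d_0=0$. These times depend only on the pattern. Call $(s_{k-1},s_k]$ *cycle* $k$. Its *record* consists of its length $\ell_k$ and its arrival indicators. Let $\mathcal G_k$ be generated by the records and observed values of the first $k$ cycles.

Write $m_k=a^{-s_k}m(s_k)$. The target of the $k$-th delivery is
$$r_k=m_{k-1}+(m_k-m_{k-1})/K.\tag{3}$$
Let $z_k$ be the delivered key and $z_k^{\rm new}$ the key of the newest packet of cycle $k$. Put
$$\delta_k=a^{s_k}(z_k-r_k),\qquad \xi_k=z_k^{\rm new}-r_k .$$
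These variables are $\mathcal G_k$-measurable. The following lemma, proved in the Appendix, reduces the estimation problem to a matching problem.

**Lemma 1.**

(i) The records are independent, and identically distributed for $k\ge2$. Their lengths have a finite exponential moment. Every cycle contains a packet, and contains at least two with positive probability.

(ii) Under the Prefix Policy, $\mathbb E\delta_k^4\le C$ and $R_T\le C\sum_{k=1}^T\mathbb E\delta_k^2$.

Next we account for depletion. Fix a cell length $h$ that the policy is allowed to use. Delivery $k$ is a *miss* if the cell of length $h$ containing $r_k$ has no queued key. The delivered packet then comes from another cell of length $h$, and we count one *loan* by that cell. Otherwise the delivery is a *hit*, and the packet comes from the cell containing $r_k$.

Let $\omega_k\ge1$ be arbitrary weights. For a cell $I$, define its demand by $D_k=\omega_k\mathbf 1\{r_k\in I\}$. Define its supply $S_k$ as the number of keys in $I$ among the two newest packets of cycle $k$, using the single packet if there is only one. Set
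$$W_I(u,v)=\sup_{u\le j\le v}\ \sum_{u<k\le j}(D_k-S_k).$$

**Lemma 2.** Suppose that $I$ holds at least $q$ keys after delivery $u$. Then, over deliveries in $(u,v]$,
$$\sum_{\text{misses with }r_k\in I}\omega_k\le\big(W_I(u,v)-q\big)^++\#\{\text{loans by }I\}.\tag{4}$$
Consequently,
$$\sum_{\text{misses}}(\omega_k-1)\le\sum_{|I|=h}W_I(u,v).\tag{5}$$

*Proof.* If there is no miss in $I$, then (4) is trivial. Otherwise let $j$ be the last one. Let $H$ and $L$ count the hits in $I$ and the loans by $I$ during $(u,j]$. The cell is empty at delivery $j$, so
$$q+\sum_{u<k\le j}S_k\le H+L.$$
Since all weights are at least one, the misses have total weight at most $\sum_{u<k\le j}D_k-H$. These two inequalities give (4). For (5), take $q=0$ and sum over $I$, noting that the total number of loans equals the total number of misses. ∎

The right side of (5) does not depend on which packets the policy has consumed.

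## VI. Order Optimality of the Prefix Policy

Over about $1/(1-a)$ slots, the suitably rescaled process $a^{-t}x(t)$ is a random walk whose step variances stay within constant bounds. We isolate this situation.

**Definition 2.** A *$\Lambda$-tame system* has i.i.d. cycle records with the common law in Lemma 1. A hidden walk starts from $N(m_0,P_0)$, where $P_0\le\Lambda$, and takes an independent centered Gaussian step in every slot. Each key is the position of the walk in its generation slot plus independent centered Gaussian noise. The step and noise variances are deterministic functions of the slot and source, with values in $[1/\Lambda,\Lambda]$.

In such a system, $m_k$ and $P_k$ denote the posterior mean and variance at the end of cycle $k$. We define $r_k,\xi_k,D_k,S_k,W_I$ as before. Constants may also depend on $\Lambda$.

The last slot of a cycle contains an observation, so $P_k\le\Lambda$. Hence, given $\mathcal G_k$, the remainder of the system is again $\Lambda$-tame. Given the records, the innovation pair $(m_k-m_{k-1},\xi_k)$ is centered Gaussian and independent of earlier observations, with
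$$c\le\operatorname{Var}(m_k-m_{k-1})\le C\ell_k,\qquad \operatorname{Var}\xi_k\le C\ell_k.\tag{6}$$
The upper bounds follow from $P_{k-1}\le\Lambda$. For the lower bound, the first observation in the last slot has prior variance at least $1/\Lambda$, and so reduces the variance by at least $1/(\Lambda+\Lambda^3)$.

From now on we use the weights
$$\omega_k=1+\kappa(1+\xi_k^2),$$
with $\kappa$ given by the next lemma. By (6), $m_k$ is a martingale and
$$\mathbb E(m_k-m_{k-1})^2\le C,\qquad \mathbb E\big[\omega_k;\,|r_k-m_{k-1}|>y\big]\le C/y^2.\tag{7}$$

A cycle consumes one packet and supplies more than one on average. The next lemma, proved in the Appendix, shows that this surplus controls the deficit of every cell, however small.

**Lemma 3.** There is $\kappa>0$ such that, in every $\Lambda$-tame system, for every cell $I$, all $u,q\ge0$ and every integer $\gamma\ge1$,
$$\mathbb E\big[(W_I(u,\infty)-q)^+\mid\mathcal G_u\big]\le C_\gamma(1+q)^{-\gamma}.$$

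For the lower bounds we use a short stretch in which several packets compete for one delivery. For $s\ge0$, define a slot $s^+$ and a pattern event $\Pi_s$ as follows.

- If $s\ge1$, source 1 generates a packet in slot $s$ and that slot is ON.
- If $M\ge2$, then $s^+=s+1$. All sources generate a packet in slot $s^+$, which is ON.
- If $M=1$, then $s^+=s+2$. The source generates packets in slots $s+1$ and $s+2$, which are OFF and ON respectively.

Assumption 1 gives $\mathbb P(\Pi_s)\ge c$. Call a packet *new* if it is generated in $(s,s^+]$. Put $\mu=a^{s^+-s}m(s)$, and for any packet put $\iota_\psi=a^{s^+-t_\psi}y_\psi-\mu$. On $\Pi_s$ there are at least two new packets, and the Kalman recursion gives
$$m(s^+)-\mu=\sum_{\psi\text{ new}}G_\psi\iota_\psi.\tag{8}$$
The $G_\psi$ are positive continuous functions of $(a,P(s))$, which lies in the compact set $[1/2,1]\times[0,\sigma_1^2]$.

**Lemma 4.** There are constants $c_0,C_0>0$ for which the following holds under the filter (1). Let $1\le n\le s$ and $U=\sum_{i=0}^{n-1}a^{2i}$. If a policy holds at most $b$ packets at the end of slot $s-n$, then
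$$\mathbb E\Delta^2(s)+\mathbb E\Delta^2(s^+)\ge\frac{c_0}{\sqrt U}-\frac{C_0b}U.$$
For $s=0$, every policy has $\mathbb E\Delta^2(s^+)\ge c_0$.

This lemma is also proved in the Appendix. We can now prove the main result.

**Theorem 1.** Under Assumption 1, with the filter (1), for every $T\ge2$,
$$c\big(\sqrt T+T\sqrt{1-|a|}\big)\le\inf_\pi R_T(\pi)\le R_T(\mathrm{Prefix})\le C\big(\sqrt T+T\sqrt{1-|a|}\big).$$

*Proof.* For the lower bound, apply Lemma 4 with $n=s$ and $b=0$, since the queue starts empty. We have $U\le\min\{s,1/(1-a)\}$. Sum over $1\le s\le T-2$ and add the case $s=0$. Each slot is counted at most twice, and the bound follows.

For the upper bound, let $n=\min\{T,\lfloor1/(1-a)\rfloor\}$, with $n=T$ if $a=1$. We show that for every $k_0\ge1$,
$$\sum_{k_0<k\le k_0+n}\mathbb E\delta_k^2\le C\sqrt n.\tag{9}$$
Covering deliveries $2,\dots,T$ by such blocks and using Lemma 1 then gives $R_T\le CT/\sqrt n$, as required.

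Let $\bar\ell=\mathbb E\ell_2$ and $\mathcal A=\{s_{k_0+n}-s_{k_0}\le2n\bar\ell\}$. Chebyshev's inequality gives $\mathbb P(\mathcal A^c)\le C/n$. By Cauchy–Schwarz and $\mathbb E\delta_k^4\le C$, the event $\mathcal A^c$ contributes at most $C\sqrt n$ to (9).

Condition on $\mathcal G_{k_0}$. Divide all keys, targets and means $m_k$ by $h_0$, the largest power of two not exceeding $a^{-s_{k_0}}$. Cells are mapped to cells, and all lengths up to one are now allowed throughout the block.

The steps and observation noises in slot $t$ carry the scale factor $a^{-t}/h_0$. Since $-\log a\le2(1-a)$, this factor lies in $[1,2e^{4\bar\ell}]$ throughout the block on $\mathcal A$. Truncating it at $2e^{4\bar\ell}$ defines a $\Lambda$-tame system, with $\Lambda$ independent of $a$, whose keys and targets agree with the actual ones on $\mathcal A$. Renumber the cycles of the block as $1,\dots,n$.

On $\mathcal A$, a miss at length one has $|\delta_k|\le\max\{C,|\xi_k|\}$. A hit at length $h\le1$ has $|\delta_k|\le h$. Therefore
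$$\delta_k^2\le C\sum_{j\ge0}4^{-j}(\omega_k-1)\,\mathbf 1\{k\text{ is a miss at length }2^{-j}\}.\tag{10}$$
In view of (5), it suffices to prove in the tame system that
$$\mathbb E\sum_{|I|=h}W_I(0,n)\le C\sqrt n/h\qquad(h\le1).\tag{11}$$

Let $\tau_I$ be the first $k\ge0$ with $\operatorname{dist}(m_k,I)\le\sqrt n$. Then
$$W_I(0,n)\le\sum_{k\le\tau_I\wedge n}D_k+\mathbf 1\{\tau_I<n\}\,W_I(\tau_I,\infty).$$
A target counted in the first term satisfies $|r_k-m_{k-1}|>\sqrt n$. By (7), these terms have total expectation at most $C$ over all cells.

By Lemma 3, the second term has expectation at most $C\,\mathbb P(\tau_I<n)$. The number of cells with $\tau_I<n$ is at most
$$2+\frac2h\Big(\sqrt n+\max_{k<n}|m_k-m_0|\Big),$$
whose mean is at most $C\sqrt n/h$ by Doob's inequality. This proves (11). Since $\sum_j4^{-j}2^j<\infty$, (9) follows. ∎

We now compare this with policies that do not read the packets.

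**Theorem 2.** Under Assumption 1, every blind policy has $R_T\ge cT$ for all $T\ge2$, even if (1) is replaced by an arbitrary estimator.

*Proof.* Condition on the pattern and on the randomization of the policy. The set of delivered packets is then fixed. On $\Pi_s$, some new packet $\psi$ is undelivered at the end of slot $s^+$. The estimate $\hat x(s^+)$ does not depend on $w_\psi$, which is independent of all other noises. By (8), $w_\psi$ enters $\bar x(s^+)=m(s^+)$ linearly with coefficient at least $c$. Hence $\mathbb E\Delta^2(s^+)\ge c$. Sum over $0\le s\le T-2$. ∎

**Corollary 1.** Under Assumption 1, if $|a|=1$, the Prefix Policy and the filter (1) attain the least long-run average error among all causal coding schemes. Moreover, there are $a_0<1$ and $T_0$, depending on the fixed parameters, such that for $a_0\le|a|\le1$ and $T\ge T_0$ they have smaller cumulative error than every blind policy with any estimator.

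*Proof.* Combine (2) with Theorems 1 and 2. ∎

The improvement can be by an arbitrarily large factor. Take $a=p=\lambda_i=1$ and $M=\sigma_i^2=n^2$, with $n\ge2$. The average of the readings in one slot has noise variance one, so the benchmark error is at most one.

Under a blind policy, the posterior variance of $x(t)$ is $\sup_f f(t)^2/\mathcal Q(f)$, taken over paths with $f(0)=0$. Here $\mathcal Q$ is the posterior precision form
$$\mathcal Q(f)=\sum_{u=1}^t(f(u)-f(u-1))^2+n^{-2}\sum_{\psi\text{ delivered}}f(t_\psi)^2 .$$
For $t\ge n$, choose $f(u)=(1-(t-u)/n)^+$. At most $n$ delivered packets were generated in $(t-n,t]$, so $\mathcal Q(f)\le2/n$. Every blind scheme therefore has long-run average error at least $\sqrt M/2$, while the Prefix Policy has at most one.

## VII. A Network Node With a Finite Buffer

The Prefix Policy lets the backlog grow without bound. Suppose now that at most $b$ packets may be carried from one slot to the next. The node may discard packets, and it still reads every arrival and maintains its running estimates. Let $\rho(b)$ be the infimum of $\limsup_{T\to\infty}R_T/T$ over such policies, under the filter (1).

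The policy below keeps a dense set of keys near the current estimate and progressively sparser sets farther away.

**Theorem 3.** Let Assumption 1 hold with $|a|=1$. For every $\eta>0$ and $b\ge6$,
$$c/b\le\rho(b)\le C_\eta\,b^{-1+\eta}.$$

*Proof.* For the lower bound, use Lemma 4 with $U=n=\lceil(2C_0b/c_0)^2\rceil$ and average over $s\ge n$.

For the upper bound, fix integers $J\ge0$ and $\gamma\ge1$, and put $N=4^J$ and $q=\lceil N^{1/\gamma}\rceil$. After delivery $k$, call a cell $I$ of length $h\in\{1,2^{-1},\dots,2^{-J}\}$ *protected* if $\operatorname{dist}(m_k,I)\le Nh$. Run the Prefix Policy with two discarding rules.

1. Of the packets that have arrived since the last delivery, retain only the two newest.
2. After each delivery, *prune* packets one at a time for as long as possible. A packet may be pruned if every protected cell containing it holds more than $q$ packets.

After pruning, every packet lies in a protected cell holding at most $q$ packets. The policy therefore needs a buffer of size at most
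$$(J+1)(2N+2)q+2.\tag{12}$$

Lemma 1 still holds, with the same proof. So does (4), on any interval within which $I$ is not pruned. Since $a=1$, the system is tame after the first cycle. Inequality (10) holds with the sum restricted to $j\le J$ and an additional term $4^{-J}$.

Fix $h=2^{-j}$ with $j\le J$, and consider deliveries $2,\dots,n$. A *session* of a cell $I$ starts at an index $k\ge1$ if $\operatorname{dist}(m_k,I)\le Nh/2$ and no session of $I$ is in progress. It ends at the first later $k'$ with $\operatorname{dist}(m_{k'},I)>Nh$, and it covers the deliveries in $(k,k']$.

A target in $I$ that is not covered by a session of $I$ satisfies $|r_k-m_{k-1}|>Nh/2\ge\sqrt N/2$. By (7), all such targets have expected total weight at most $Cn/N$.

Cut each session at the interior indices at which $I$ is pruned. The cell is protected at these indices, so each piece other than the first starts with at least $q$ keys. There are at most $2n$ such pieces over all cells, because at most $2n$ packets are pruned. Whether a piece starts at $k$ is determined by $\mathcal G_k$.

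Apply (4) to every piece, cancel the loans against the misses as in (5), and use Lemma 3. Since $q^{-\gamma}\le1/N$, we obtain
$$\mathbb E\sum_{\text{misses}}(\omega_k-1)\le C\,\mathbb E\#\{\text{sessions}\}+C_\gamma n/N.\tag{13}$$

To count sessions, divide the indices into phases. A new phase begins whenever $m_k$ is at distance at least $Nh/4$ from its value at the start of the current phase. By (7) and orthogonality of martingale increments, the expected number of phases is at most $1+Cn/(Nh)^2$.

Within a phase, $m_k$ oscillates by less than $Nh/2$. Hence no cell starts two sessions in one phase, and at most $CN$ cells start one. Thus
$$\mathbb E\#\{\text{sessions}\}\le CN+\frac{Cn}{Nh^2}.$$

Multiply (13) by $h^2$, sum over $j\le J$, divide by $n$ and let $n\to\infty$. The long-run regret per slot is at most $C_\gamma(J+1)/N$.

Finally, choose the largest $J$ for which (12) is at most $b$. This is possible because (12) equals 6 when $J=0$. Then $b\le C(J+1)N^{1+1/\gamma}$, and taking $\gamma$ large proves the claim. ∎

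## VIII. Conclusion

In the scalar Bernoulli model of Assumption 1, a scheduler that reads its packets can use stale observations to convey its own Kalman estimate through a fixed filter. The optimal long-run loss per slot is of order $\sqrt{1-|a|}$ with an unlimited buffer, and is $b^{-1+o(1)}$ for a random walk with buffer $b$. A rule based only on ages and precisions retains a constant loss under every estimator.

We have not determined how the constants depend on the gain, or the exact lower-order factor in Theorem 3. The cases of $|a|>1$ and of vector processes also remain open.

## IX. Appendix

### A. Proofs of Lemmas

*Proof of Lemma 1.* (i) Let $t_1<t_2<\cdots$ be the arrival slots. Mark $i$ if the link is ON at least once in $[t_i,t_{i+1})$. The slots $s_k$, $k\ge1$, are exactly the marked arrival slots.

The triples consisting of the mark of $i$, the gap $t_{i+1}-t_i$, and the set of sources active at $t_{i+1}$ are i.i.d. The record of a cycle $k\ge2$ is determined by one marked triple and the following run of unmarked triples. These blocks are i.i.d. and independent of the initial segment. Each length is a sum of a geometric number of gaps with exponential moments, and so has an exponential moment.

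If $M\ge2$, simultaneous arrivals have positive probability. If $p<1$, unmarked triples have positive probability. In either case a cycle can contain two packets.

(ii) We have $|\delta_k|\le\max\{1,a^{s_k}|\xi_k|\}$. Given the pattern, $a^{s_k}\xi_k$ is centered Gaussian with variance at most $C\ell_k$, because $a\le1$ and $P(s_{k-1})\le\max_i\sigma_i^2$. Hence $\mathbb E\delta_k^4\le C$.

On $[d_k,d_{k+1})$ we have $a^{-t}\bar x(t)=m_k$, since no ON slot in this interval follows a further arrival. Thus $a^{-t}\Delta(t)$ is constant there. Call this constant $a^{-s_k}\Delta_k$. By (1) and (3),
$$\Delta_k=(1-K)a^{\ell_k}\Delta_{k-1}+K\delta_k,\qquad\Delta_0=0.$$
Since $|1-K|<1$, Young's inequality gives $\sum_{k\le T}\Delta_k^2\le C\sum_{k\le T}\delta_k^2$.

On $[d_k,d_{k+1})$ we also have $|\Delta(t)|\le|\Delta_k|$. This interval has length at most $\ell_{k+1}+\ell_{k+2}$, which is independent of $\mathcal G_k$. As $d_k\ge k$, the claim follows from (2). ∎

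*Proof of Lemma 3.* By restarting the system we may take $u=0$. With $\beta$ from Lemma 5 below, put
$$\Psi_k=\sum_{j\ge1}\beta^j\,\mathbb E[D_{k+j}\mid\mathcal G_k],\qquad \Phi_k=\sum_{j\ge1}\beta^j\,\mathbb E[S_{k+j}\mid\mathcal G_k].$$
Apply Lemma 5 to the system restarted at $k$. For sufficiently small $\kappa$, it gives a constant $\theta<1$ such that, for every integer $\alpha\ge1$,
$$\Psi_k\le\theta\Phi_k,\qquad \mathbb E[D_{k+1}^\alpha\mid\mathcal G_k]\le C_\alpha\Phi_k.$$
Also $\Phi_k\le\Phi_*:=2/(1-\beta)$. Define
$$Z_k=\sum_{j\le k}(D_j-S_j)+\Psi_k-\Phi_k,\qquad Y=Z_{k+1}-Z_k.$$
The conditional means of $D_{k+1}+\Psi_{k+1}$ and $S_{k+1}+\Phi_{k+1}$ are $\Psi_k/\beta$ and $\Phi_k/\beta$. Moreover,
$$|Y|\le D_{k+1}+(S_{k+1}+\Phi_{k+1})+\Phi_k,$$
and the last two terms are bounded. Consequently,
$$\mathbb E[Y\mid\mathcal G_k]=(\beta^{-1}-1)(\Psi_k-\Phi_k)\le-c\Phi_k,\qquad \mathbb E[|Y|^\alpha\mid\mathcal G_k]\le C_\alpha\Phi_k.\tag{14}$$

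For $L\ge1$, consider the positive, decreasing $C^1$ function
$$f(y)=\begin{cases}(L/\gamma)(1+y/L)^{-\gamma},&y\ge0,\\ L/\gamma-y,&y<0.\end{cases}$$
If $y,y'\ge0$ and $|y-y'|\le|Y|$, then $1+y/L\le(1+y'/L)(1+|Y|)$. Taylor's formula therefore gives, for $y\ge0$,
$$f(y-Y)\le f(y)+|f'(y)|\Big(Y+\frac{\gamma+1}{2L}Y^2(1+|Y|)^{\gamma+2}\Big).$$
By (14), the bracket has nonpositive conditional mean once $L=L(\gamma)$ is large enough.

Fix $y_0\ge0$ and let $\bar Z_k=\max\{y_0,Z_0,\dots,Z_k\}$. The linear part of $f$ yields the identity
$$\bar Z_{k+1}+f(\bar Z_{k+1}-Z_{k+1})=\bar Z_k+f(\bar Z_k-Z_k-Y).$$
Thus $\bar Z_k+f(\bar Z_k-Z_k)$ is a supermartingale. Since $Z_0\le0$, monotone convergence gives
$$\mathbb E\big(\sup_kZ_k-y_0\big)^+\le f(y_0).$$
This extends to $y_0<0$, where $f(y_0)=f(0)-y_0$. Finally, $W_I(0,\infty)\le\sup_kZ_k+\Phi_*$, so the required expectation is at most $f(q-\Phi_*)\le C_\gamma(1+q)^{-\gamma}$. ∎

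*Proof of Lemma 4.* All probabilities below are conditional on $\Pi_s$. Put $\zeta=(m(s^+)-\mu)/K$. If $\psi$ is delivered in slot $s^+$, then
$$\Delta(s^+)=(1-K)a^{s^+-s}\Delta(s)+K(\iota_\psi-\zeta).$$
If the node idles, then $\Delta(s^+)=a^{s^+-s}\Delta(s)-K\zeta$. Hence $|\Delta(s)|+|\Delta(s^+)|\ge K$ whenever
$$\zeta\ge1\quad\text{and}\quad|\iota_\psi-\zeta|\ge1\ \text{ for every queued }\psi.\tag{15}$$
It suffices to bound the probability of (15) from below. We treat recent, new and older packets in turn.

*Recent packets.* Let $u_j=\sum_{i=0}^{j-1}a^{2i}$. For $0\le j\le n$ we can write
$$a^jx(s-j)-x(s)=-\sum_{i=0}^{j-1}a^iw(s-1-i)=B(u_j).$$
Here $B$ is a standard Brownian motion, extended independently beyond time $U=u_n$. It is independent of the pattern, the observation noises, and the history up to slot $s-n$.

Let $F=\{B\le1\text{ on }[0,2U]\}$, and let $\varphi_u$ be the $N(0,u)$ density. The reflection principle gives three facts.

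- We have $c/\sqrt U\le\mathbb P(F)\le1/\sqrt U$.
- From distance $y$, a barrier is avoided for time $U$ with probability at most $y/\sqrt U$.
- On the event that $B\le1$ up to time $u$, the variable $1-B(u)$ has density
$$\varphi_u(y-1)-\varphi_u(y+1)\le\min\{yu^{-3/2},\,1/u\},\qquad y\ge0.\tag{16}$$

A packet generated in slot $s-j$, with $j<n$, satisfies $a^jy_\psi-x(s)=B(u_j)+a^j\sigma_\psi w_\psi$. Let $L\ge1$. For $j\ge1$, the Markov property and the inequality $u_j\ge ja^{2j}$ give
$$\mathbb P\big(F,\ a^jy_\psi>x(s)+L\big)\le\mathbb E\int_0^{(a^j\sigma_\psi w_\psi+1-L)^+}\frac{y^2\,dy}{u_j^{3/2}\sqrt U}\le\frac{\mathbb E\big[((\sigma_\psi w_\psi+1-L)^+)^3\big]}{j^{3/2}\sqrt U}.$$
For $j=0$ the probability is $\mathbb P(F)\,\mathbb P(\sigma_\psi w_\psi>L)$. There are at most $M$ packets of each age. For a sufficiently large constant $L$, these probabilities therefore sum to at most $\mathbb P(F)/4$.

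Next we compare $m(s)$ with $x(s)$ on $F$. Unrolling the Kalman recursion expresses $m(s)$ as a convex combination of the values $a^jy_\psi$ with $j<n$ and of $a^nm(s-n)$, to which we assign age $n$. Each slot containing a packet from source 1 has Kalman gain at least $g=1/(1+\sigma_1^2)$. The weight on age $j$ is thus at most $(1-g)^{N_j}$, where $N_j$ counts such slots in $(s-j,s]$. This bound has mean at most $(1-g\lambda_1)^j$.

The Markov property gives
$$\mathbb E\big[|B(u_j)|;F\big]\le\mathbb E\big[|B(u_j)|(1+|B(u_j)|)\big]/\sqrt U\le2(1+j)/\sqrt U.$$
The observation noises and $m(s-n)-x(s-n)$ have bounded absolute means, the latter because $\mathbb EP(s-n)\le\sigma_1^2+1/\lambda_1$. They are independent of $B$ and the $N_j$. Summing over ages yields $\mathbb E[|m(s)-x(s)|;F]\le C/\sqrt U$.

After increasing $L$, Markov's inequality shows that the event
$$F'=F\cap\{|m(s)-x(s)|\le L\}\cap\{\iota_\psi\le2L\text{ whenever }t_\psi\in(s-n,s]\}$$
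has probability at least $\mathbb P(F)/2$.

*New packets.* Given the node's history up to $s$, the new $\iota_\psi$ form a nondegenerate centered Gaussian vector. Its covariance depends continuously on $(a,P(s))$. Since (8) has at least two positive coefficients, $\zeta$ and all the $\zeta-\iota_\psi$ are nonzero linear forms in this vector. Hence the event that $\zeta>2L+1$ and $|\zeta-\iota_\psi|>1$ for all new $\psi$ has positive probability.

By compactness, this probability is bounded below, and $\zeta$ has bounded variance. There is therefore a constant $L'$ such that
$$2L+1<\zeta<L',\qquad|\zeta-\iota_\psi|>1\ \text{ for all new }\psi\tag{17}$$
holds with conditional probability at least $c$. This already proves the case $s=0$.

*Older packets.* Consider one of the at most $b$ packets held at the end of slot $s-n$. For it, $a^{s-t_\psi}y_\psi-x(s)$ equals $B(U)$ plus a variable independent of $B$. If $F'$ occurs and $\iota_\psi\in[0,L'+1]$, this sum lies in a fixed bounded interval. By (16), that happens with probability at most $C/U$.

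So, with probability at least $c/\sqrt U-Cb/U$, all recent packets have $\iota_\psi\le2L$ and no older queued packet has $\iota_\psi\in[0,L'+1]$. This event is determined by the node's history up to $s$, and together with (17) it implies (15). Since $\Pi_s$ has unconditional probability at least $c$, the lemma follows. ∎

### B. Some Useful Results

The following comparison rests on the fact that, seen from far enough in the past, a target has almost the same law as the key of a slightly later packet.

**Lemma 5.** There are $\beta,\theta_0\in(0,1)$ and constants $C_\alpha$ such that the following holds for every $\Lambda$-tame system, every cell $I$ and every integer $\alpha\ge1$. With $\Phi=\sum_{j\ge1}\beta^j\,\mathbb ES_j$,
$$\sum_{j\ge1}\beta^j\,\mathbb P(r_j\in I)\le\theta_0\Phi,\qquad\sum_{j\ge1}\beta^j\,\mathbb E[\xi_j^{2\alpha};r_j\in I]\le C_\alpha\Phi.$$

*Proof.* Let $\Gamma(v)=\mathbb P(N(m_0,v)\in I)$. The formula for the Gaussian density shows that
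$$\sqrt v\,\Gamma(v)\ \text{ is nondecreasing in }v.\tag{18}$$
Let $V_j\ge j/\Lambda$ be the total step variance in the first $j$ cycles. Put
$$H_j=\mathbb E\Gamma(V_j),\qquad\mathcal H=\sum_{j\ge1}\beta^jH_j.$$

Since $V_{j+i}-V_j\le\Lambda(\ell_{j+1}+\dots+\ell_{j+i})$, (18) and Jensen's inequality give $H_{j+i}\ge(1+Ci)^{-1/2}H_j$. Hence
$$\beta^jH_j\le\mathcal H\Big/\sum_{i\ge0}\beta^i(1+Ci)^{-1/2},$$
and the denominator diverges as $\beta\uparrow1$. Any fixed number of terms is therefore negligible in $\mathcal H$. Thus, for every fixed convergent sequence $b_j\to b_\infty$,
$$\sum_{j\ge1}\beta^jb_jH_j=(b_\infty+o(1))\,\mathcal H\qquad(\beta\uparrow1),\tag{19}$$
uniformly over cells and $\Lambda$-tame systems.

*Supply.* Given the records, a key in cycle $j+1$ has law $N(m_0,v)$ with $V_j\le v\le V_j+3\Lambda\ell_{j+1}$. For a generic cycle, let $\ell$ be its length and let $\chi$ be the minimum of 2 and its number of packets. By (18),
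$$\mathbb ES_{j+1}\ge H_j\,\mathbb E\big[\chi\,(1+3\Lambda^2\ell/j)^{-1/2}\big].$$
The last expectation tends to $\nu:=\mathbb E\chi$, and $\nu>1$ by Lemma 1. So (19) gives
$$\Phi\ge(\nu-o(1))\,\mathcal H.\tag{20}$$

*Demand.* Condition on the records, and put $v_j=\operatorname{Var}(r_j-m_{j-1})$. By (6) and Gaussian regression,
$$\mathbb E[\xi_j^{2\alpha}\mid r_j-m_{j-1}=y]\le C_\alpha\ell_j^\alpha(1+y^2/v_j)^\alpha.$$
Also $(1+y^2/v)^\alpha\varphi_v(y)\le C_\alpha\varphi_{2v}(y)$. Since $m_{j-1}$ is independent of $(r_j-m_{j-1},\xi_j)$, we get, conditionally on the records,
$$\mathbb P(r_j\in I)=\Gamma(U_{j,1}),\qquad\mathbb E[\xi_j^{2\alpha};r_j\in I]\le C_\alpha\ell_j^\alpha\,\Gamma(U_{j,2}),\tag{21}$$
where $U_{j,e}=\operatorname{Var}(m_{j-1})+e\,v_j$ for $e=1,2$.

We have $\operatorname{Var}(m_{j-1})=P_0+V_{j-1}-P_{j-1}$. Together with (6), this shows that either choice $U_j=U_{j,e}$ satisfies, for some constant $C'$,
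$$\max\{cj,\ V_{j-1}-\Lambda\}\le U_j\le V_{j-1}+C'\ell_j.$$

Now condition only on $\ell_j=l$, and put $i=i(l)=\lceil\Lambda C'l\rceil$. Keep the first $j-1$ records, and append $i+1$ fresh independent records of total length $\ell'$. The resulting total step variance $V'$ has the unconditional law of $V_{j+i}$, and
$$1\le\frac{V'}{U_j}\le1+\frac{\Lambda(1+\ell')}{cj}.$$
The length $\ell'$ is independent of $U_j$. So (18) and Jensen's inequality yield
$$\mathbb E[\Gamma(U_j)\mid\ell_j=l]\le\sqrt{1+Ci/j}\;H_{j+i}.$$

Choose $\beta_0<1$ so close to one that $\mathbb E\beta_0^{-2i(\ell)}<\infty$ and $\nu_0:=\mathbb E\beta_0^{-i(\ell)}<\nu$. This is possible by Lemma 1. For $\beta\ge\beta_0$ and any integer $\alpha\ge0$, collecting the terms with $j+i=n$ gives
$$\sum_{j\ge1}\beta^j\,\mathbb E[\ell_j^\alpha\Gamma(U_j)]\le\sum_{n\ge1}\beta^nH_n\,b_n^{(\alpha)},$$
where
$$b_n^{(\alpha)}=\mathbb E\Big[\ell^\alpha\beta_0^{-i(\ell)}\sqrt{1+\frac{C\,i(\ell)}{n-i(\ell)}}\ ;\ i(\ell)<n\Big].$$

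Each sequence $b^{(\alpha)}$ is bounded, and $b_n^{(0)}\to\nu_0$ by dominated convergence. By (19) and (21), the two sums in the lemma are at most $(\nu_0+o(1))\mathcal H$ and $C_\alpha\mathcal H$ respectively. Compare these with (20), and fix $\beta$ sufficiently close to one. ∎
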